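# The Cost of Learning True Objectives: Exact Sample-Complexity Exponents for Fully Accessible MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite-horizon entropy-regularized inverse reinforcement learning, a rank test decides whether the exact expert policy determines the reward up to a constant. We determine how much data a model that passes this test can require. We consider fully accessible Markov decision processes with known dynamics, $n$ states, horizon $T$ and a positive discount factor. Each transition follows a nominal kernel with probability $1-\varepsilon$ and a second kernel with probability $\varepsilon$. For a fixed strongly identifiable family of this kind, recovering a bounded reward to accuracy $\delta$ takes $\Theta(\delta^{-2}\varepsilon^{-\kappa})$ expert queries as $\varepsilon\to0$. For unconstrained rewards, we find all possible exponents $\kappa$ for every $n,T\ge2$. When $T\ge n$, they are exactly the even integers from $0$ to $n(n-1)$. The extremal models come from Hermite–Padé approximation and remain hard at every longer horizon. We also bound the exponent for featurized rewards, and give a strongly identifiable model with 25 states and $\varepsilon=0.1$ that needs more than $10^{272}$ queries for accuracy $1/4$ at unit regularization.

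**Keywords:** inverse reinforcement learning, identifiability, sample complexity, observability

## 1. Introduction

Inverse reinforcement learning (IRL) seeks the reward behind an agent's decisions (Ng and Russell, 2000). Many rewards usually explain the same decisions, but a finite horizon can remove this ambiguity. An entropy-regularized agent changes its policy as the deadline approaches, and the changes may determine a time-invariant reward up to a constant (Kim et al., 2021; Cao et al., 2021). This property is called strong identifiability. Shehab et al. (2024) gave a polynomial-time test for it. For fully accessible Markov decision processes (MDPs), their test is a rank condition on an observability matrix. They left open what happens when the exact policy is replaced by finitely many demonstrations.

Some dependence on the transition probabilities is unavoidable, because an identifiable model can lie close to an unidentifiable one. We measure this dependence through a slip probability $\varepsilon$, like the one in their grid worlds, or through the common denominator of the probabilities. A trajectory contains at most $T$ slips, so one might expect $\varepsilon^{-O(T)}$ demonstrations to suffice. The worst-case exponent is in fact of order $n\min\{n,T\}$.

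We make three contributions, all for fully accessible models with known dynamics and a positive discount factor. First, for unconstrained rewards, we determine exactly which exponents occur as $\varepsilon\to0$. This also gives the worst-case sample complexity $\Theta(q^{n(n-1)}/\delta^2)$ for probabilities with a common denominator at most $q$, when $T\ge n$ and the other parameters are fixed and $q\to\infty$. Second, we show that $k$ fixed features leave a worst-case exponent of order $kn$, for even $n\ge4k$ and $T>n/2$. Third, for each fixed $\varepsilon\le1/3$, we give an elementary model that needs $\exp(\Omega(n^2))$ observations. All lower bounds hold even if the learner chooses where and when to observe the expert.

## 2. Preliminaries

### 2.1. Notation

The maximum norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The all-ones vector is $\mathbf 1$. Rewards are compared in the seminorm
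$$|r|_*=\min_{c\in\mathbb R}\|r-c\mathbf 1\|=\tfrac12(\max r-\min r).$$
We write $f\asymp g$ if $f/g$ lies between two positive constants. These constants never depend on $\varepsilon$, $q$ or $\delta$.

### 2.2. Markov Decision Processes

A model has $n\ge2$ states, actions $1,\dots,m$ with $m\ge2$, transition matrices $P_1,\dots,P_m$, an initial distribution $\mu_0$, a discount factor $\gamma\in(0,1]$, a regularization parameter $\lambda>0$ and a horizon $T\ge2$. Its reward set $R\subseteq\mathbb R^{mn}$ is a linear subspace that contains a nonconstant reward. We write $r_a=r(\cdot,a)$.

The optimal entropy-regularized policy is given by the soft Bellman recursion (see Cao et al., 2021). Indexing by the number $j$ of remaining steps, it reads $V_0=0$ and
$$Q_j(\cdot,a)=r_a+\gamma P_aV_{j-1},\qquad V_j(s)=\lambda\log\sum_a e^{Q_j(s,a)/\lambda},\qquad \pi_{T-j}(a|s)=e^{(Q_j(s,a)-V_j(s))/\lambda}.\tag{1}$$

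Every model below is *fully accessible*: each state can be reached with positive probability at each time $0,\dots,T-1$. Such a model is *strongly identifiable* if any two rewards in $R$ with the same policy differ by a constant.

### 2.3. Sample Complexity and Slip Families

The learner knows the model but not the reward. In a *query*, it chooses $(t,s)$ and receives an independent action drawn from $\pi_t(\cdot|s)$. Queries may be adaptive and randomized.

**Definition 1 (Sample Complexity)** *For $0<\delta\le1/4$, let $N(\delta)$ be the least number of queries with which some learner outputs $\hat r$ satisfying*
$$\mathbb P(|\hat r-r|_*\le\delta)\ge3/4\quad\text{for all }r\in R\text{ with }|r|_*\le1.$$
*Define $N_{\rm traj}(\delta)$ in the same way, with independent expert trajectories in place of queries.*

A trajectory can be simulated with $T$ queries, so $N_{\rm traj}(\delta)\ge N(\delta)/T$.

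**Definition 2 (Slip Family)** *A slip family consists of models with transition matrices*
$$P_a(\varepsilon)=(1-\varepsilon)P_a^0+\varepsilon P_a^1$$
*that are fully accessible for $0<\varepsilon<1$. The stochastic matrices $P_a^0,P_a^1$ and all other data are independent of $\varepsilon$. The family is identifiable if it is strongly identifiable for some $\varepsilon\in(0,1)$. Its nominal model is the one with $\varepsilon=0$.*

## 3. Sample Complexity of Strong Identification

We first reduce sample complexity to the conditioning of one matrix. We then bound how fast that matrix can degenerate and construct models that attain the bound.

### 3.1. From Policies to Observability

Let $L=P_1$ and $D_a=P_a-P_1$, and let $D$ stack $D_2,\dots,D_m$. Put $h=\min\{n,T\}-1$ and define
$$\mathcal Or=\big((r_a-r_1)_{a\ge2},\ Dr_1,\ DLr_1,\ \dots,\ DL^{h-1}r_1\big),\qquad \sigma=\min_{r\in R,\ |r|_*=1}\|\mathcal Or\|.$$
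The map $\mathcal O$ annihilates constants, and $\sigma\le2$. We also use
$$G_j^a(r)=r_a-r_1+\gamma D_a\sum_{i=0}^{j-1}(\gamma L)^ir_1,\qquad j\ge0.\tag{2}$$
This is the advantage of action $a$ over action 1 when action 1 is then played $j$ more times.

**Lemma 3** *For a nonconstant $u\in R$, let $\beta(u)=|u|_*^{-1}\sum_{j=0}^{T-1}\max_a\|G_j^a(u)\|$. Then*
$$N(\delta)\ge\frac{\lambda^2}{9\,\delta^2\beta(u)^2}.$$

**Proof** See Appendix A.1. ∎

**Proposition 4** *A fully accessible model is strongly identifiable if and only if $\sigma>0$. In that case,*
$$\frac{c}{\delta^2\sigma^2}\le N(\delta)\le\frac{K^n}{\delta^2\sigma^2},$$
*where $c>0$ depends only on $n,T,\lambda$, and $K$ depends only on $m,\gamma,\lambda$. If every reward in Definition 1 gives $\mathbb P(s_t=s)\ge\rho$ for all $s$ and $t<T$, then also $N_{\rm traj}(\delta)\le K^n/(\rho\delta^2\sigma^2)$.*

**Proof** See Appendix A.2. ∎

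The first assertion is essentially Proposition 23 of Shehab et al. (2024). We use $P_1$ in place of their action-averaged matrix. We also use at most $T-1$ blocks where they list $T$, since the final decision does not involve the dynamics.

**Corollary 5** *Each identifiable slip family has an integer $w\ge0$ such that*
$$\sigma\asymp\varepsilon^w\quad\text{and}\quad N(\delta)\asymp\delta^{-2}\varepsilon^{-2w}\qquad\text{as }\varepsilon\to0,$$
*with constants depending on the family. If the nominal model is fully accessible, $N_{\rm traj}(\delta)$ has the same order as $N(\delta)$.*

**Proof** See Appendix A.3. ∎

We call $2w$ the *slip exponent* of the family.

### 3.2. An Upper Bound on the Exponent

For the rest of Section 3, let $R=\mathbb R^{mn}$. Let $b$ be the remainder of $n-1$ on division by $h$, and define
$$\kappa(n,T)=(n-1)(h+1)-b(h-b).$$
In particular, $\kappa(n,2)=2(n-1)$, and $\kappa(n,T)=n(n-1)$ for $T\ge n$.

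**Theorem 6** *The slip exponent of an identifiable family is at most $\kappa(n,T)$. Moreover, if all transition probabilities of a fully accessible, strongly identifiable model are multiples of $1/q$ for an integer $q\ge1$, then*
$$N(\delta)\le(16K)^n\,q^{\kappa(n,T)}/\delta^2.$$

**Proof** See Appendix A.4. ∎

### 3.3. Attaining the Bound

Theorem 6 comes from bounding the degree of a determinant. To attain it, all lower-order terms of that determinant must cancel, and its entire vanishing must fall on one singular value. This must happen with transition matrices that are only affine in $\varepsilon$. The next lemma achieves all three requirements.

**Lemma 7** *Let $\nu_1,\dots,\nu_p\in\{1,\dots,h\}$ have sum $d$, and let $w$ be an integer with $0\le w\le\sum_i\nu_i(\nu_i+1)/2$. There are matrices $A,\Pi,\Theta\in\mathbb Q[\varepsilon]^{d\times d}$ and $C\in\mathbb Q[\varepsilon]^{p\times d}$, with $A$ and $C$ of degree at most one, such that:*

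1. *$\det\Pi=\varepsilon^w$, and the least singular value of $\Pi$ is $O(\varepsilon^w)$ on $(0,1]$.*
2. *Each row of $\Pi$ is a polynomial combination of the rows of $C,CA,\dots,CA^{h-1}$.*
3. *Each row of $C$ is a row of $\Pi$, and $\Pi A=\Theta\Pi$.*

**Proof** See Appendix A.5. ∎

Embedding $(A,C)$ near the uniform transition matrix gives the lower bound.

**Theorem 8** *Fix $n,m,T\ge2$ and an integer $0\le w\le\kappa(n,T)/2$. There are rational stochastic matrices $P_a^0,P_a^1$, with all entries in $[\frac1{2n},\frac3{2n}]$, and a constant $c>0$ with the following property. For uniform $\mu_0$, all $\varepsilon,\gamma\in(0,1]$, all $\lambda>0$ and every horizon $T'\ge T$, the model is strongly identifiable, and*
$$\sigma\ge c\,\varepsilon^w,\qquad N(\delta)\ge c\,\lambda^2\delta^{-2}\varepsilon^{-2w}.$$

**Proof** See Appendix A.6. ∎

Together with Proposition 4 and Theorem 6, this gives our main result.

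**Corollary 9** *For all $n,m,T\ge2$, $\gamma\in(0,1]$ and $\lambda>0$, the slip exponents of identifiable families with $R=\mathbb R^{mn}$ are exactly*
$$0,\ 2,\ 4,\ \dots,\ \kappa(n,T).$$
*Each occurs with a fully accessible nominal model, and hence also for learning from trajectories.*

**Corollary 10** *Fix $n,m,T,\gamma,\lambda$. Among fully accessible, strongly identifiable models whose transition probabilities have a common denominator at most $q$, the largest value of $N(\delta)$ is $\asymp q^{\kappa(n,T)}/\delta^2$ as $q\to\infty$.*

**Proof** The upper bound is Theorem 6. For the lower bound, apply Theorem 8 with $2w=\kappa(n,T)$ and $\varepsilon=1/\lfloor q/q_0\rfloor$, where $q_0$ is a common denominator of the entries of all $P_a^0,P_a^1$. ∎

**Remark 11** Shehab et al. (2024, Remark 25) single out the sufficient condition $\operatorname{rank}D=n-1$. If it holds for some $\varepsilon$, the minor in Appendix A.4 can be taken from $D$ alone, so the exponent is at most $2(n-1)$. Quadratic exponents therefore occur only in models that need the later blocks of their test.

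**Remark 12** Asking only for weak trajectory equivalence does not help in Theorem 8. Its proof compares the zero reward with a reward satisfying $|r_1|_*\ge c'\delta$, where $c'>0$ depends only on $n$. All transitions are possible. Hence there are two trajectories that always use action 1, differ only in $s_1$, and have returns at least $2\gamma c'\delta$ apart. Estimating such return differences to accuracy below $\gamma c'\delta$ obeys the same lower bound.

## 4. Feature-Based Sample Complexity

Features restrict the reward set to $R=\operatorname{ran}(F)$ for a matrix $F\in\mathbb R^{mn\times k}$ independent of $\varepsilon$. A family may then be identifiable even though it is not identifiable over $\mathbb R^{mn}$. The exponent can still be proportional to the product of the numbers of features and states.

**Theorem 13** *An identifiable slip family with $k$ features has exponent at most $2kh$. Conversely, for even $n\ge2k+2$ and $T>n/2$, there is an identifiable family with exponent exactly $k(n-2k)$. It has deterministic kernels $P^0_a,P^1_a$ and $k$ action-independent features with values in $\{0,1\}$.*

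**Proof** See Appendix A.7. ∎

For even $n\ge4k$ and $T>n/2$, the worst-case exponent thus lies between $kn/2$ and $2k(n-1)$.

## 5. Examples

### 5.1. Three States

For $d=h=2$, $p=1$ and $w=3$, the construction of Lemma 7 gives
$$A=\begin{bmatrix}5&\varepsilon+4\\-2&-1\end{bmatrix},\qquad C=\begin{bmatrix}\varepsilon-2&-2\end{bmatrix},\qquad \begin{bmatrix}C\\CA\end{bmatrix}=\begin{bmatrix}\varepsilon-2&-2\\5\varepsilon-6&\varepsilon^2+2\varepsilon-6\end{bmatrix}.$$
The last matrix has determinant $\varepsilon^3$ and is nonzero at $\varepsilon=0$. The resulting three-state family needs order $\delta^{-2}\varepsilon^{-6}$ queries at every horizon $T\ge3$.

### 5.2. A Corridor with a Detour

The constant in Theorem 8 depends on $n$, so that theorem does not address a fixed slip probability with growing $n$. The following model does.

It has a lobby $o$, a gate $g$, detour cells $z_1,\dots,z_p$ and corridor cells $v_0,\dots,v_{\ell-1}$. Write $z_{p+1}=v_0$ and $v_\ell=o$. In the lobby, action 1 stays and every other action moves to $g$. Elsewhere, all actions have the same effect:

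| State | With probability $1-\varepsilon$ | With probability $\varepsilon$ |
|---|---|---|
| $g$ | $v_1$ | $z_1$ |
| $z_j$, $1\le j\le p$ | $z_j$ | $z_{j+1}$ |
| $v_i$, $0\le i<\ell$ | $v_{i+1}$ | $v_{i+1}$ |

Given $n\ge7$, let $p+1$ be an odd integer nearest to $(n-1)/2$, and put $\ell=n-p-2$. Take $\mu_0$ uniform and $R=\mathbb R^{mn}$.

**Theorem 14** *For $0<\varepsilon\le1/3$ and $T\ge n\ge7$, this model is strongly identifiable, and*
$$N(\delta)\ge\frac{\lambda^2}{48\,\delta^2}\left(\frac{1-\varepsilon}{\varepsilon}\right)^{(n+1)(n-3)/2}.$$

**Proof** See Appendix A.8. ∎

Take $\varepsilon=1/q$ and compare with Theorem 6. For each fixed $q\ge3$ and fixed $m,\gamma,\lambda,\delta$, the worst case at horizons $T\ge n$ is $\exp(\Theta(n^2))$. For deterministic fully accessible models, Theorem 6 gives $\exp(O(n))$.

The grid worlds of Shehab et al. (2024) have 25 states and slip probability $0.1$. With the same two parameters, $\lambda=1$ and $\delta=1/4$, the corridor needs at least $9^{286}/3>10^{272}$ queries.

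## 6. Related Works

Kim et al. (2021), Cao et al. (2021) and Shehab et al. (2024) characterize finite-horizon identifiability from exact policies. Cao et al. also remark that the stability of identification depends on the conditioning of a linear system. We determine the worst-case order of that conditioning for fully accessible models.

The closest statistical results are due to Schlaginhaufen and Kamgarpour. Their 2024 paper treats several infinite-horizon experts. It shows with a two-state example that a rank condition alone does not ensure transfer from approximate data, and it gives guarantees in terms of principal angles. Their 2026 paper proves fast finite-horizon rates in a Hessian norm, with a nearly matching local lower bound for well-specified deterministic models. These guarantees take the angle or the Hessian as given. Proposition 4 is a result of the same kind, and our main contribution is to find how small its parameter $\sigma$ can be. Komanduru and Honorio (2021) and Metelli et al. (2023) prove polynomial lower bounds for different tasks, namely finding a compatible reward or the feasible reward set.

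Tsiamis and Pappas (2021) use poor controllability to show that linear system identification can need exponentially many samples in the dimension. A quadratic exponent appears in Abrams et al. (2023), who construct integer matrices of height $q$ with eigenvalue gaps at most $q^{-n^2/16+o(n^2)}$. Their quantity is different from ours, and their bounds match up to a constant factor in the exponent.

Several of our tools are classical. The functions in Lemma 7 are type I Hermite–Padé forms for exponentials. Their uniqueness and the monomial determinant argument go back to Hermite and Mahler (see Mahler, 1968). We use them to build an affine pair $(A,C)$ whose observability matrix degenerates to the largest possible order. We also use log-policy inversion (Hotz and Miller, 1993), potential shaping (Ng et al., 1999), observability indices and the Smith form (Kailath, 1980), and Le Cam's two-point method (Tsybakov, 2009).

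## 7. Conclusion

For fully accessible models, the rank test for strong identifiability implies a finite-sample guarantee. With unconstrained rewards, the exponent $\kappa(n,T)$ in that guarantee cannot be improved by any estimator. Our bounds for features, and for fixed $\varepsilon$ with growing $n$, match only up to a constant factor in the exponent. Finding those constants remains open, as does the worst case without full accessibility.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

Write $\beta=\beta(u)$. We compare the zero reward, whose policy is uniform, with $r=3\delta u/|u|_*$. For the values $V_j$ of $r$, put
$$W_j=V_j-\sum_{i<j}(\gamma L)^ir_1-\lambda\log m\sum_{i<j}\gamma^i\mathbf 1,\qquad Z_j(\cdot,a)=G_j^a(r)+\gamma P_aW_j.$$
Substitution in (1) shows that $Q_{j+1}(s,a)-Z_j(s,a)$ is independent of $a$, and that
$$W_{j+1}(s)=\lambda\log\Big(\frac1m\sum_ae^{Z_j(s,a)/\lambda}\Big).$$
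Thus $\|W_{j+1}\|\le\|Z_j\|\le\max_a\|G_j^a(r)\|+\|W_j\|$. Since $W_0=0$, we get $\|Z_j\|\le3\delta\beta$ for all $j<T$.

Each action distribution of $r$ is proportional to $e^{Z_j(s,\cdot)/\lambda}$ for some $j<T$. By Hoeffding's lemma, with $a$ uniform,
$$\mathrm{KL}\big(\text{uniform}\,\|\,\pi_{T-j-1}(\cdot|s)\big)=\log\mathbb E_a\,e^{(Z_j(s,a)-\mathbb E_aZ_j(s,a))/\lambda}\le\frac{(6\delta\beta/\lambda)^2}{8}.$$
By the chain rule, the laws of the two transcripts of $N$ adaptive queries have divergence at most $9N\delta^2\beta^2/(2\lambda^2)$.

Both rewards have seminorm at most 1, and no output is within $\delta$ of both. A successful learner therefore forces total variation distance at least $1/2$. Pinsker's inequality then gives divergence at least $1/2$, which proves the bound. ∎

We will apply the lemma to rewards of the form $u_a=x-\gamma P_ax$. For these, the sum in (2) telescopes:
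$$G_j^a(u)=-\gamma^{j+1}D_aL^jx.\tag{3}$$

### A.2. Proof of Proposition 4

*The policy determines $\mathcal Or$.* Put $\varphi_j^a=\lambda\log\pi_{T-j}(a|\cdot)$. Equation (1) gives $V_j=r_1-\varphi_j^1+\gamma LV_{j-1}$ and $\varphi_{j+1}^a-\varphi_{j+1}^1=r_a-r_1+\gamma D_aV_j$. Solving the first relation and substituting in the second yields
$$G_j^a(r)=\varphi_{j+1}^a-\varphi_{j+1}^1+\gamma D_a\sum_{i<j}(\gamma L)^i\varphi_{j-i}^1,\qquad 0\le j<T.\tag{4}$$
By (2),
$$r_a-r_1=G_0^a(r),\qquad D_aL^jr_1=\gamma^{-j-1}\big(G_{j+1}^a(r)-G_j^a(r)\big).\tag{5}$$
Hence the last $h+1$ steps of the policy determine $\mathcal Or$. In particular, $\sigma>0$ implies strong identifiability.

*Lower bound and converse.* The map induced by $L$ on $\mathbb R^n/\mathbb R\mathbf 1$ has its eigenvalues in the closed unit disk. Its characteristic polynomial $\chi$ is monic of degree $n-1$, and its coefficients have absolute sum at most $2^{n-1}$. By the Cayley–Hamilton theorem,
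$$DL^j\chi(L)=0\qquad\text{for all }j\ge0.\tag{6}$$
It follows that $\|DL^ju_1\|\le2^{nT}\|\mathcal Ou\|$ for $j\le T-2$. This is immediate for $j<h$, and follows by induction from (6) for the remaining $j$.

A minimizer $u$ in the definition of $\sigma$ therefore has $\beta(u)\le T^22^{nT}\sigma$, and Lemma 3 gives the lower bound. If $\sigma=0$, then $\beta(u)=0$. By Appendix A.1, a nonconstant reward then induces the uniform policy, so strong identifiability fails.

*Upper bound.* Shift $r$ by a constant so that $\|r\|\le1$. By induction in (1), $Q_j$ is within $j$ of the constant $Q_j$ of the zero reward. Thus all action probabilities in the last $h+1\le n$ steps are at least $p_0=e^{-2n/\lambda}/m$. Set
$$\eta=\frac{\delta\sigma\gamma^n}{8n},\qquad\theta=\frac{\eta}{2(1+\lambda)}\le\frac12,\qquad N_0=\left\lceil\frac{3\log(16mn^2)}{p_0\theta^2}\right\rceil.$$
Query every state $N_0$ times at each of these steps. By the multiplicative Chernoff bound and a union bound, all empirical action frequencies have relative error at most $\theta$, except with probability $1/8$.

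On this event, each $\varphi_j^a$ with $j\le h+1$ is estimated within $2\lambda\theta\le\eta$. The rows of $D_aL^i$ have absolute sum at most 2. So (4) estimates $G_0^a,\dots,G_h^a$ within $2n\eta$, and (5) gives a vector $Y$ with
$$\|Y-\mathcal Or\|\le4n\eta\gamma^{-n}=\delta\sigma/2.$$
Choose $\hat r\in R$ minimizing $\|Y-\mathcal O\hat r\|$. Then $\|\mathcal O(\hat r-r)\|\le\delta\sigma$, so $|\hat r-r|_*\le\delta$. The number of queries is at most $n^2N_0\le K^n/(\delta\sigma)^2$ for a suitable $K=K(m,\gamma,\lambda)$.

*Trajectories.* Draw $\lceil2N_0/\rho\rceil\le n^2N_0/\rho$ trajectories. A given pair $(t,s)$ is visited fewer than $N_0$ times with probability at most $e^{-N_0/4}\le1/(8n^2)$. Conditional on the states at time $t$, the actions observed at $(t,s)$ are independent draws from $\pi_t(\cdot|s)$. Use the first $N_0$ of them in the estimator above. The total failure probability is at most $1/8+1/8$. ∎

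### A.3. Proof of Corollary 5

Let $R'$ be a complement of $R\cap\mathbb R\mathbf 1$ in $R$, so that $|\cdot|_*$ is a norm on $R'$. In a fixed basis, $\mathcal O|_{R'}$ is a polynomial matrix in $\varepsilon$. It has full column rank at one point, and hence over $\mathbb R(\varepsilon)$.

Its Smith form has nonzero diagonal polynomials. The two transforming matrices and their inverses are polynomial, and so are bounded on $[0,1]$. Hence $\sigma\asymp\varepsilon^w$ near zero, where $w$ is the largest order of vanishing at zero of a diagonal polynomial. Proposition 4 gives the order of $N(\delta)$.

For $\varepsilon\le1/2$, we have $P_a(\varepsilon)\ge P_a^0/2$ entrywise. All action probabilities are at least $e^{-2T/\lambda}/m$. If the nominal model is fully accessible, $\rho$ can therefore be chosen independently of $\varepsilon$. Proposition 4 and $N_{\rm traj}\ge N/T$ finish the proof. ∎

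### A.4. Proof of Theorem 6

Put $d=n-1$. Work over $\mathbb R(\varepsilon)$ for a family, and over $\mathbb R$ for a single model. Let $\mathcal W_j$ be the span of the rows of $D,\dots,DL^{j-1}$, with $\mathcal W_0=0$. These rows annihilate $\mathbf 1$, and identifiability gives $\dim\mathcal W_h=d$.

Let $d_j=\dim\mathcal W_j-\dim\mathcal W_{j-1}$. Right multiplication by $L$ maps $\mathcal W_j/\mathcal W_{j-1}$ onto $\mathcal W_{j+1}/\mathcal W_j$. Thus $d_1\ge\dots\ge d_h$. The numbers $\nu_i=\#\{j\le h:d_j\ge i\}$ are at most $h$ and sum to $d$. Therefore
$$2\sum_{j=1}^hj\,d_j=\sum_i\nu_i(\nu_i+1)\le\lfloor d/h\rfloor h(h+1)+b(b+1)=\kappa(n,T).\tag{7}$$
For the inequality, note that if two of the $\nu_i$ lie strictly between $0$ and $h$, moving a unit from the smaller to the larger increases the sum.

Select a basis of $\mathcal W_h$ with $d_j$ rows from $DL^{j-1}$ for each $j$. Delete the last column, which is minus the sum of the others. The resulting $d\times d$ matrix has determinant $\Delta\ne0$. Its rows have Euclidean norm at most 2, so Hadamard's inequality bounds $|\Delta|$ by $2^d$ and each cofactor by $2^{d-1}$.

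Shift any reward so that the last coordinate of $r_1$ is zero. Wherever $\Delta\neq0$, Cramer's rule gives
$$|r|_*\le\|r_1\|+\|\mathcal Or\|\le\Big(\frac{d\,2^{d-1}}{|\Delta|}+1\Big)\|\mathcal Or\|\le\frac{4^n}{|\Delta|}\|\mathcal Or\|.$$
Hence $\sigma\ge4^{-n}|\Delta|$.

In a slip family, $DL^{j-1}$ has degree at most $j$. By (7), $\Delta$ is a nonzero polynomial of degree at most $\kappa(n,T)/2$, which bounds its order at zero. In the rational case, $q^jDL^{j-1}$ is an integer matrix, so $|\Delta|\ge q^{-\kappa(n,T)/2}$. Proposition 4 completes the proof. ∎

### A.5. Proof of Lemma 7

*Weights and frequencies.* Let $I=\{(i,j):1\le i\le p,\ 0\le j\le\nu_i\}$, and let $I_+$ consist of the $d$ pairs with $j\ge1$. Choose nonnegative integers $w_{ij}$ with
$$w_{i0}=0,\qquad w_{i,j+1}\le w_{ij}+1,\qquad\sum_{(i,j)\in I}w_{ij}=w.$$
To obtain them, start with $w_{ij}=j$. Then repeatedly choose an $i$ and lower its last nonzero weight by one, until the sum is $w$.

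Put $\alpha_{ij}=i(h+1)-j$. These are distinct positive integers, and $\alpha_{i,j+1}+1=\alpha_{ij}$.

*Spaces of exponential polynomials.* For $s=0,1,2$, define
$$\mathcal E_s=\Big\{\sum_{(i,j)\in I}c_{ij}(\varepsilon)e^{\alpha_{ij}\varepsilon}:\ c_{ij}\in\mathbb R[\varepsilon],\ \deg c_{ij}<w_{ij}+s\Big\},$$
where the zero polynomial has degree $-\infty$. The function determines its coefficients $c_{ij}$, so $\dim\mathcal E_s=w+s|I|$. Let $\mathcal U_s$ be the subspace of functions vanishing to order at least $w$ at zero.

The space $\mathcal E_0$ is the solution space of the differential equation
$$\prod_{(i,j)\in I}\Big(\frac{\mathrm d}{\mathrm d\varepsilon}-\alpha_{ij}\Big)^{w_{ij}}y=0,$$
which has order $w$. Taking the first $w$ Taylor coefficients is therefore a bijection $\mathcal E_0\to\mathbb R^w$. Consequently $\dim\mathcal U_s=s|I|$, and in particular $\mathcal U_0=0$.

We claim that
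$$\mathcal U_2=\mathcal U_1\oplus\varepsilon\,\mathcal U_1\qquad\text{(direct sum)}.\tag{8}$$
Both summands lie in $\mathcal U_2$. If $y$ and $\varepsilon y$ both lie in $\mathcal U_1$, comparing degrees gives $y\in\mathcal U_0=0$. So the sum is direct, and counting dimensions proves (8).

*The matrices $A$ and $C$.* For each $(i,j)\in I$, there is a unique function
$$f_{ij}\in\big(\varepsilon^{w_{ij}}e^{\alpha_{ij}\varepsilon}+\mathcal E_0\big)\cap\mathcal U_1.$$
These functions form a basis of $\mathcal U_1$. Arrange them in row vectors $f=(f_{ij})_{(i,j)\in I_+}$ and $f^0=(f_{i0})_{i\le p}$.

Since $w_{i0}=0$, the entries of $f$ have zero coefficient at every frequency $\alpha_{i0}$. Multiplication by $e^\varepsilon$ moves the coefficient at $\alpha_{i,j+1}$ to $\alpha_{ij}$. That coefficient has degree at most $w_{i,j+1}\le w_{ij}+1$. Thus the entries of $e^\varepsilon f$ lie in $\mathcal U_2$. By (8),
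$$e^\varepsilon f=fA+f^0C\tag{9}$$
for unique matrices $A$ and $C$ of degree at most one. The frequencies are integers, so the linear systems defining $f_{ij}$, $A$ and $C$ are rational, and so are their unique solutions.

*Properties 2 and 3.* Let the polynomial rows $\Pi_{ij}$ and $\Lambda_{ij}$ be the coefficients of $e^{\alpha_{ij}\varepsilon}$ in $f$ and $f^0$, respectively. Let $\Pi$ have the rows $\Pi_{ij}$ for $(i,j)\in I_+$, ordered as the entries of $f$. Comparing coefficients in (9), with $\Pi_{i,\nu_i+1}=0$, gives
$$\Pi_{i,j+1}=\Pi_{ij}A+\Lambda_{ij}C,\qquad0\le j\le\nu_i.\tag{10}$$
Here $\Pi_{i0}=0$, and $\Lambda_{i0}$ is the $i$th unit row. So $\Pi_{i1}$ is the $i$th row of $C$.

By induction in (10), $\Pi_{ij}$ is a polynomial combination of the rows of $C,\dots,CA^{j-1}$. This is property 2. Equation (10) also writes $\Pi_{ij}A=\Pi_{i,j+1}-\Lambda_{ij}C$ as a polynomial combination of rows of $\Pi$. This defines $\Theta$ and proves property 3.

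*Property 1.* Row $(i,j)$ of $\Pi$ is $\varepsilon^{w_{ij}}$ times the corresponding unit row, plus terms of lower degree. Hence $\det\Pi$ is monic of degree $w$.

The row $E=(e^{\alpha_{ij}\varepsilon})_{(i,j)\in I_+}$ satisfies $E\Pi=f=O(\varepsilon^w)$. Multiplying by the adjugate gives $(\det\Pi)E=O(\varepsilon^w)$, so $\det\Pi=\varepsilon^w$. Finally, $\|E\|_2\ge1$ on $[0,1]$, so the least singular value of the square matrix $\Pi$ is at most $\|f\|_2=O(\varepsilon^w)$. ∎

### A.6. Proof of Theorem 8

Put $d=n-1$. Apply Lemma 7 with $\lfloor d/h\rfloor$ parts equal to $h$, and one further part equal to $b$ if $b>0$. The allowed range of $w$ is then $0\le w\le\kappa(n,T)/2$.

Let
$$B=\begin{bmatrix}I_d\\-\mathbf 1^\top\end{bmatrix},\qquad B^+=(B^\top B)^{-1}B^\top,$$
so that $B^+B=I_d$, $\mathbf 1^\top B=0$ and $B^+\mathbf 1=0$. Define
$$P_1(\varepsilon)=\frac1n\mathbf 1\mathbf 1^\top+\eta BAB^+,\qquad P_a(\varepsilon)=P_1(\varepsilon)+\eta\begin{bmatrix}CB^+\\0\end{bmatrix}\quad(a\ge2).$$
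All rows sum to one. Choose a rational $\eta>0$ so small that, for all $\varepsilon\in[0,1]$, the entries lie in $[\frac1{2n},\frac3{2n}]$, and both $\eta\|A\|_2$ and $\eta\|\Theta\|_2$ are at most $1/2$. The matrices are affine in $\varepsilon$, so they form a slip family with $P_a^0=P_a(0)$ and $P_a^1=P_a(1)$.

Since $LB=\eta BA$, we have
$$D_aL^jBy=\eta^{j+1}\begin{bmatrix}CA^jy\\0\end{bmatrix}\qquad(a\ge2).\tag{11}$$
The implied constants below depend only on the construction. In particular, they do not depend on $\gamma$, $\lambda$ or $T'$.

*Identifiability.* Given $r$, write $r_1=By+c_0\mathbf 1$. Every horizon $T'\ge T$ includes the first $h$ blocks in $\mathcal O$. Property 2 and (11) give $\|\Pi y\|=O(\|\mathcal Or\|)$. Since $\Pi^{-1}=\varepsilon^{-w}\operatorname{adj}\Pi$, we obtain
$$|r|_*\le\|By\|+\|\mathcal Or\|=O(\varepsilon^{-w}\|\mathcal Or\|).$$
Thus $\sigma\ge c\,\varepsilon^w>0$.

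*Hardness.* By property 1, there is $y=y(\varepsilon)$ with $\|y\|_2=1$ and $\|\Pi y\|_2=O(\varepsilon^w)$. Put $x=By$ and $u_a=x-\gamma P_ax$. By property 3, the entries of $CA^jy$ are entries of $\Theta^j\Pi y$. Equations (3) and (11) then give
$$\|G_j^a(u)\|\le\eta\,2^{-j}\|\Pi y\|_2\qquad\text{for all }j\ge0.$$
The vector $u_1=B(y-\gamma\eta Ay)$ has sum zero and Euclidean norm at least $1/2$. Also $\|u\|\le2\|x\|\le2\sqrt n$. Hence
$$\frac1{4\sqrt n}\le|u_1|_*\le|u|_*\le2\sqrt n.$$
Summing the geometric series gives $\beta(u)=O(\varepsilon^w)$ at every horizon. Lemma 3 completes the proof. ∎

### A.7. Proof of Theorem 13

*Upper bound.* The matrix $\mathcal O|_{R'}$ of Appendix A.3 has at most $k$ columns and entries of degree at most $h$. It therefore has a nonzero maximal minor of degree at most $kh$. Cramer's rule gives $\sigma\ge c\,\varepsilon^{kh}$ near zero.

*Construction.* Put $M=n/2$ and $\ell=M-k\ge1$. The states are a lobby $o$, an upper lane $v_1,\dots,v_M$ and a lower lane $v'_2,\dots,v'_M$. In the lobby, action 1 stays and the other actions move to $v_1$. All remaining transitions are independent of the action:

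- For $j\le\ell$, state $v_j$ moves to $v_{j+1}$ with probability $\varepsilon$, and otherwise to $v'_{j+1}$.
- The states $v_M$ and $v'_M$ move to $o$.
- Every other state moves to the next state in its own lane.

Every state has a predecessor for $0<\varepsilon<1$, so uniform $\mu_0$ gives full accessibility.

For $i<k$, let feature $i$ be the indicator of $\{v_{\ell+i},v'_{\ell+i+1}\}$. Let feature $k$ be the indicator of $v_M$. The reward $r=F\omega$ takes exactly the values $0,\omega_1,\dots,\omega_k$, so $|r|_*\asymp\|\omega\|$.

Starting from $v_1$, the chain reaches level $\ell+i$ in the upper lane with probability $\varepsilon^\ell$. The only possibly nonzero entries of $\mathcal Or$ are therefore
$$(D_aL^{\ell+i-1}r_1)(o)=\varepsilon^\ell\omega_i+(1-\varepsilon^\ell)\omega_{i-1},\qquad1\le i\le k,\quad a\ge2,$$
where $\omega_0=0$. All of them are present because $h\ge M$.

This bidiagonal system has determinant $\varepsilon^{k\ell}$. Its cofactors are bounded, and one has absolute value $(1-\varepsilon^\ell)^{k-1}$. So its inverse has norm $\asymp\varepsilon^{-k\ell}$ near zero. The family is identifiable, with exponent $2k\ell=k(n-2k)$. ∎

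### A.8. Proof of Theorem 14

By construction, $p\ge2$ is even, $\ell\ge2$, and
$$(p+1)\ell\ge\frac{(n-1)^2}{4}-1=\frac{(n+1)(n-3)}4.\tag{12}$$
Every state has a predecessor, so the model is fully accessible. Write $\bar\varepsilon=1-\varepsilon$. Under $L$ the lobby is absorbing. For $a\ge2$, the vector $D_aL^jx$ equals $(L^jx)(g)-x(o)$ at $o$ and vanishes elsewhere.

*Identifiability.* Suppose $\mathcal Or=0$, and shift $r$ so that $r_1(o)=0$. Then $r_a=r_1$ for all $a$. Since $h=n-1$, equation (6) places $r_1$ in the $L$-invariant space
$$\mathcal Z=\{x\in\mathbb C^n:\ x(o)=0,\ (L^jx)(g)=0\text{ for all }j\ge0\}.$$
If $\mathcal Z\ne0$, it contains an eigenvector $x$ of $L$, say with eigenvalue $\zeta$.

Along the corridor, $x(v_{i+1})=\zeta x(v_i)$. Hence $\zeta^\ell x(v_0)=x(o)=0$, which implies $x(v_1)=\zeta x(v_0)=0$. At the gate, $\bar\varepsilon x(v_1)+\varepsilon x(z_1)=\zeta x(g)=0$, so $x(z_1)=0$. The relations $\varepsilon x(z_{j+1})=(\zeta-\bar\varepsilon)x(z_j)$ then make $x$ vanish on the detour and at $v_0$, and therefore everywhere. This contradiction shows that $\mathcal Z=0$, so $\sigma>0$.

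*Hardness.* Let $\xi>0$ be the unique positive solution of $\bar\varepsilon\,\xi(\bar\varepsilon+\xi)^p=\varepsilon^{p+1}$. Then
$$\xi\le(\varepsilon/\bar\varepsilon)^{p+1}\le1/8.\tag{13}$$
Define
$$x(o)=x(g)=0,\qquad x(z_j)=\Big(\frac{-\varepsilon}{\bar\varepsilon+\xi}\Big)^{p+1-j},\qquad x(v_i)=(-\xi)^i\quad(0\le i<\ell).$$
The identity $(Lx)(s)=-\xi x(s)$ holds by substitution at $o$, at $z_1,\dots,z_p$ and at $v_0,\dots,v_{\ell-2}$. It also holds at the gate, because $p$ is even:
$$(Lx)(g)=-\bar\varepsilon\xi+\frac{\varepsilon^{p+1}}{(\bar\varepsilon+\xi)^p}=0.$$
With $\psi$ the indicator of $v_{\ell-1}$, we therefore have
$$Lx=-\xi x-(-\xi)^\ell\psi.$$

Put $y_j=(L^jx)(g)$. Then $y_0=0$ and $|y_{j+1}|\le\xi|y_j|+\xi^\ell(L^j\psi)(g)$. Under $L$, the last corridor cell is visited at most once, so $\sum_j(L^j\psi)(g)\le1$. It follows that
$$\sum_{j\ge0}|y_j|\le\frac{\xi^\ell}{1-\xi}\le\frac87\,\xi^\ell.$$

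Let $u_a=x-\gamma P_ax$. Since $u_1(o)=0$ and $u_1(v_0)=1+\gamma\xi$, we have $|u|_*\ge1/2$. Equation (3) gives $\beta(u)\le\frac{16}7\xi^\ell$. Because $9(16/7)^2<48$, Lemma 3 yields
$$N(\delta)\ge\frac{\lambda^2}{48\,\delta^2}\,\xi^{-2\ell}.$$
Substituting (13) and (12) proves the theorem. ∎
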